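\documentclass[a4paper,leqno]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathscr{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ran}{\mathrm{ran}\,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Krylov solvability and convergence of GMRES]
{Krylov solvability and convergence of GMRES are equivalent for operators similar to subnormal ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study GMRES, in exact arithmetic and started from zero, for a solvable problem $Af=g$ in Hilbert space. The operator $A$ is bounded and similar, with condition number $\kappa$, to a normal or subnormal operator. We prove that the error never exceeds $C\kappa^2\|f\|$, with $C$ an absolute constant, whatever the spectrum, and that the power of $\kappa$ is sharp. The iterates always converge in norm, and their limit is a solution if and only if the problem is Krylov-solvable. For normal $A$ and H\"older source conditions, the worst-case error is the best that any Krylov method can achieve, up to constant factors in the error and in the number of steps. We also treat perturbed data. The proofs use Tolsa's theorems on analytic capacity.
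\end{abstract}

\keywords{inverse linear problems, ill-posed problems, Krylov solution, GMRES, normal operators, subnormal operators, discrepancy principle, analytic capacity}

\maketitle

\section{Introduction and outlook}\label{sec:intro}

The convergence theory of GMRES \cite{SaadSchultz} is mostly about the residual, which is the quantity that the algorithm minimises. To pass from the residual to the error one multiplies by the norm of the inverse. This loses much for an ill-conditioned matrix, and gives nothing for an ill-posed problem in infinite dimensions.

To set the terminology, let $A$ be a bounded operator on a Hilbert space $\cH$, let $g\in\ran A$, and consider the inverse linear problem
\begin{equation}\label{eq:problem}
 Af\;=\;g\,.
\end{equation}
Caruso, Michelangeli, and Novati \cite{CMN} call a solution a `\emph{Krylov solution}' if it lies in the closure of $\cK(A,g):=\mathrm{span}\{g,Ag,A^2g,\dots\}$, and they call \eqref{eq:problem} `\emph{Krylov-solvable}' if there is such a solution. They proved that self-adjoint problems are Krylov-solvable. The notion has since been studied for compact normal operators \cite{Caruso-normal}, for unbounded operators \cite{CM-book}, and in Banach space \cite{Caruso-Banach}.

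Krylov solvability is meant to tell whether a Krylov method can be trusted on a given problem. By itself, however, it only says that good approximants exist, and an algorithm that sees only residuals may miss them. In the experiments of \cite[Sect.~4]{CMN} the GMRES iterates stayed bounded in all cases and approached a solution exactly in the Krylov-solvable ones. One is led to ask when this behaviour can be guaranteed, and then, as in \cite[Sect.~3.2]{CMN}, how fast the convergence is.

For positive semi-definite $A$ the answer is classical. Nemirovskiy and Polyak \cite{NP} obtained convergence and rates for methods of conjugate gradient type, and \cite{Nemirovskii,Hanke} deal with perturbed data. Indefinite self-adjoint problems are treated in \cite{Hanke} through a modified minimal residual method. These arguments depend on the real, interlacing zeros of orthogonal polynomials. Without self-adjointness, the regularisation theorem of Calvetti, Lewis, and Reichel \cite{CLR} assumes that GMRES solves the unperturbed problem in finitely many steps, and the success of the method is known to vary greatly with the problem \cite{JensenHansen,GNNR}.

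In this work we answer the above questions for all bounded \emph{normal} operators. Except for the optimality of the rates, our results hold in the larger class of operators that are \emph{similar to a subnormal operator}, with a similarity of condition number $\kappa$ (Sect.~\ref{sec:setting}). For a diagonalisable matrix, $\kappa$ is the condition number of a basis of eigenvectors.

Our first result (Theorem \ref{thm:stability}) is that in this class the GMRES iterates $f_N$, started from zero, satisfy
\begin{equation}\label{eq:intro}
 \|f-f_N\|\;\leqslant\;C_0\,\kappa^2\,\|f\|\qquad\textrm{for all }N\,,
\end{equation}
where $C_0$ is an \emph{absolute} constant. Neither the dimension, nor the spectrum, nor $\|A^{-1}\|$ enters, and the power $\kappa^2$ cannot be lowered. We do not know of such a bound in the literature even for normal matrices.

Next we show (Theorem \ref{thm:main}) that in the same class the iterates always converge in norm, and that three properties coincide: Krylov solvability, vanishing of the residual in the limit, and convergence of GMRES to a solution. For general compact operators these properties are distinct (Example \ref{ex:outside}). The Volterra operator and the compact weighted shift tested in \cite{CMN} lie outside our class.

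Section \ref{sec:rates} is quantitative. For a normal operator with arbitrary spectrum and solutions $f=|A|^sw$, $\|w\|\leqslant1$, the worst-case error of GMRES after $\lceil1+1/s\rceil N$ steps is bounded by a constant times the worst-case distance of $f$ from the $N$-th Krylov subspace. With perturbed data, the discrepancy principle with any parameter $\tau>\kappa$ gives errors of optimal order whenever it stops, and it does stop unless the origin is interior to the polynomial hull of the spectrum.

All of this rests on one inequality for polynomials (Sect.~\ref{sec:poly}), which takes the place of interlacing. It belongs to the circle of ideas around Thomson's theorem on bounded point evaluations \cite{Thomson}. The use of Tolsa's work on analytic capacity \cite{Tolsa-Acta} in that subject is due to Brennan \cite{Brennan} and to Aleman, Richter, and Sundberg \cite{ARS,ARS2}, who also gave a quantitative form of Thomson's theorem. We borrow their idea of estimating a polynomial through Cauchy transforms outside a set of small capacity. What we need and prove is a version for a fixed degree, uniform in that degree, and insensitive to the mass far from the origin. The constants obtained in this way are not explicit.

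\bigskip

\textbf{General notation.} Hilbert spaces are complex, with scalar product linear in the second entry. All operators are bounded and everywhere defined, $\sigma(A)$ is the spectrum of $A$, and $|A|:=(A^*A)^{1/2}$. We write $\mathbb{N}=\{1,2,\dots\}$, and $\bP_n$ for the complex polynomials of degree at most $n$. A `measure' is a compactly supported complex Borel measure $\nu$ on $\mathbb{C}$, with variation $|\nu|$ and norm $\|\nu\|:=|\nu|(\mathbb{C})$. Its truncated and maximal Cauchy transforms are
\[
 \cC_\varepsilon\nu(\lambda)\;:=\;\int_{|z-\lambda|>\varepsilon}\frac{\ud\nu(z)}{z-\lambda}\,,\qquad
 \cC_*\nu(\lambda)\;:=\;\sup_{\varepsilon>0}|\cC_\varepsilon\nu(\lambda)|\,.
\]

\section{Minimal residual iterates in Hilbert space}\label{sec:setting}

\subsection{Definition and generalities}~

Given an operator $A$ on $\cH$ and $g\in\cH$, let $\cK_N(A,g):=\mathrm{span}\{g,\dots,A^{N-1}g\}$, with $\cK_0(A,g):=\{0\}$. An $N$-th \emph{GMRES iterate} is a minimiser $f_N$ of $\|g-Au\|$ over $u\in\cK_N(A,g)$. We set
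\[
 r_N\;:=\;g-Af_N\,,\qquad \rho_N\;:=\;\|r_N\|\,.
\]
The vector $Af_N$ is the orthogonal projection of $g$ onto $A\,\cK_N(A,g)$. These subspaces increase with $N$, so $(Af_N)_N$ converges and $\rho_N$ decreases to a limit $\rho_\infty\geqslant0$.

We write $f_N=q_N(A)g$ with $q_N\in\bP_{N-1}$ (and $q_0=0$), and $p_N(z):=1-zq_N(z)$. Then $r_N=p_N(A)g$ and
\begin{equation}\label{eq:min}
 \rho_N\;=\;\min\big\{\|p(A)g\|\;\big|\;p\in\bP_N,\;p(0)=1\big\}\,.
\end{equation}
If $Af=g$, the error is $f-f_N=p_N(A)f$.

Convergence of $f_N$ to a solution implies Krylov solvability, which in turn implies $\rho_\infty=0$. In general neither implication can be reversed.

\begin{example}\label{ex:outside}~
\begin{itemize}
 \item[(i)] We adapt the parametrisation of \cite{APS}. Let $T$ be the block-diagonal matrix on $\ell^2(\mathbb{N})$, and $x\in\ell^2(\mathbb{N})$ the vector, whose $l$-th blocks are
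 \[
  2^{-l}\begin{pmatrix}4^{-l}&1\\0&1\end{pmatrix}\qquad\textrm{and}\qquad\begin{pmatrix}0\\2^{-l}\end{pmatrix},\qquad l\in\mathbb{N}\,.
 \]
 Both entries of the $l$-th block of $g:=Tx$ equal $4^{-l}$. Let $(e_n)_n$ be the canonical basis, let $(v_n)_n$ be the orthonormal basis obtained by orthonormalising $g,e_1,e_2,\dots$, and define $Av_n:=Te_n$. Then $A$ is compact and injective, and $f=\sum_nx_nv_n$ solves $Af=g$. By induction,
 \[
  \cK_N(A,g)=\mathrm{span}\{v_1,\dots,v_N\}\,,\quad A\,\cK_N(A,g)=\mathrm{span}\{e_1,\dots,e_N\}\,.
 \]
 So $\cK(A,g)$ is dense and $f$ is a Krylov solution. Yet $\langle v_N,f_N\rangle=g_N/T_{NN}$, whence $\|f_{2l-1}\|\geqslant2^l$.
 \item[(ii)] Let $M$ be compact, self-adjoint, and injective on $\ell^2(\mathbb{N})$, with $\|M\|\leqslant1$, and let $h\notin\ran M$. On $\mathbb{C}\oplus\ell^2(\mathbb{N})$ set $A(\alpha\oplus u):=0\oplus(\alpha h+Mu)$. For $g=0\oplus h$ the only solution is $1\oplus0$, which is orthogonal to $\cK(A,g)$. Nevertheless $\rho_\infty=0$, because $(1-M^2)^nh\to0$.
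\end{itemize}
\end{example}

\subsection{Operators similar to subnormal ones}~

For $\kappa\geqslant1$, we say that $A$ is of \emph{class} $\cN_\kappa$ if there are a Hilbert space $\cH'$, a normal operator $B$ on $\cH'$, and a linear map $S:\cH\to\cH'$ such that
\begin{equation}\label{eq:class}
 SA\;=\;BS\,,\qquad \|u\|\;\leqslant\;\|Su\|\;\leqslant\;\kappa\|u\|\quad\forall u\in\cH\,.
\end{equation}
Thus $A$ is similar to the restriction of $B$ to the invariant subspace $\ran S$. Such restrictions are by definition the subnormal operators. When $A$ is normal we take $B=A$, $S=1$, and $\kappa=1$.

\begin{example}~
\begin{itemize}
 \item[(i)] Multiplication operators on $L^2$-spaces, convolutions on $L^2(\mathbb{R}^d)$ or on a torus, and isometries such as the right shift on $\ell^2(\mathbb{N})$ are of class $\cN_1$.
 \item[(ii)] A matrix $A=X\Lambda X^{-1}$ with $\Lambda$ diagonal is of class $\cN_\kappa$ with $\kappa=\|X\|\|X^{-1}\|$: take $S=\|X\|X^{-1}$. The same applies to operators with a Riesz basis of eigenvectors.
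 \item[(iii)] If $T$ is self-adjoint and $P$ is positive with bounded inverse, then $PT$ is similar to $P^{1/2}TP^{1/2}$ and is of class $\cN_\kappa$ with $\kappa^2=\|P\|\|P^{-1}\|$.
\end{itemize}
\end{example}

Let $E$ be the spectral measure of $B$, and let $E_R:=E(\{|z|\leqslant R\})$ for $R\geqslant0$. Since $R\,\|(1-E_R)Sv\|\leqslant\|BSv\|\leqslant\kappa\|Av\|$, one has
\begin{equation}\label{eq:split}
 \|v\|\;\leqslant\;\|E_RSv\|+\frac{\kappa}{R}\,\|Av\|\qquad\forall v\in\cH\,,\ \forall R>0\,.
\end{equation}
Moreover, $E_0B=0$ gives
\begin{equation}\label{eq:noatom}
 E_0Sv\;=\;0\qquad\forall v\in\overline{\ran A}\,.
\end{equation}
Letting $R\downarrow0$ in \eqref{eq:split} for $v\in\ker A$, we see that $A$ is injective on $\overline{\ran A}$. Hence, when $g\in\ran A$, there is at most one Krylov solution, each $f_N$ is unique, and the iterates no longer change once the residual is zero.

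The optimality of GMRES will enter through the following Lemma.

\begin{lemma}\label{lem:measure}
 Let $A$ be of class $\cN_\kappa$, let $g\in\cH$, and let $n\geqslant0$ be such that $\rho_n>0$. There is a measure $\nu$ on $\sigma(B)$ such that
 \[
  \int p\,\ud\nu\;=\;p(0)\quad\forall p\in\bP_n\,,\qquad\textrm{and}\qquad\int|h|\,\ud|\nu|\;\leqslant\;\frac{\|h(B)Sg\|}{\rho_n}
 \]
 for every bounded Borel function $h$ on $\sigma(B)$.
\end{lemma}

\begin{proof}
 For $p\in\bP_n$ the vector $p(A)g-p(0)r_n$ belongs to $A\,\cK_n(A,g)$, which is orthogonal to $r_n$. Therefore $\langle r_n,p(A)g\rangle=p(0)\rho_n^2$. By \eqref{eq:class} the functional $Su\mapsto\langle r_n,u\rangle$ on $\ran S$ has norm at most $\rho_n$, so it is represented by some $y\in\cH'$ with $\|y\|\leqslant\rho_n$. The measure $\nu:=\rho_n^{-2}\langle y,E(\cdot)Sg\rangle$ has the first property. For the second, note that $h\nu=\rho_n^{-2}\langle y,E(\cdot)h(B)Sg\rangle$, and that $\langle y,E(\cdot)v\rangle$ has norm at most $\|y\|\|v\|$.
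\end{proof}

\section{Polynomial bounds near the origin}\label{sec:poly}

We now show that a measure which reproduces the value at the origin on $\bP_n$, and is not concentrated there, controls the polynomials of $\bP_{n+1}$ on a whole disc.

\begin{theorem}\label{thm:poly}
 For every $m\in\mathbb{N}$ and $\theta\in(0,1)$ there are constants $c\in(0,1)$ and $C\geqslant1$, depending only on $m$ and $\theta$, with the following property. Let $n\geqslant0$ and $R>0$, and let $\nu$ be a measure such that
 \begin{equation}\label{eq:hyp}
  \int p\,\ud\nu\;=\;p(0)\quad\forall p\in\bP_n\,,\qquad\int\Big(1+\frac{|z|}{R}\Big)^{-m}\ud|\nu|(z)\;\leqslant\;\theta\,.
 \end{equation}
 Then
 \begin{equation}\label{eq:polybound}
  \max_{|z|\leqslant cR}|p(z)|\;\leqslant\;C\Big(|p(0)|+\int|p|\,\ud|\nu|\Big)\qquad\forall p\in\bP_{n+1}\,.
 \end{equation}
\end{theorem}

\begin{proof}
 By a dilation we may assume $R=1$. Let $C_\star$ be the absolute constant of Corollary \ref{cor:continuum}, and set
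 \[
  a\;:=\;\frac{1-\theta}{2\,(1+6m)^{m-1}}\,.
 \]
 Fix $L\geqslant4$ and $I\in\mathbb{N}$, depending only on $m$ and $\theta$, such that
 \begin{equation}\label{eq:choices}
  \theta(1+L^{-2})^m\leqslant\frac{1+\theta}{2}\,,\qquad\frac{10}{L}\leqslant\frac a4\,,\qquad I\geqslant\frac{48\,m\,2^mC_\star}{a}\,.
 \end{equation}

 \emph{Step 1: an identity.} Let $p\in\bP_{n+1}$, and let $\lambda\neq0$ be a point that is not an atom of $\nu$. The polynomial $z\mapsto(p(z)-p(\lambda))/(z-\lambda)$ belongs to $\bP_n$, so its integral with respect to $\nu$ is $(p(\lambda)-p(0))/\lambda$. This integral is also the limit of $\cC_\varepsilon(p\nu)(\lambda)-p(\lambda)\,\cC_\varepsilon\nu(\lambda)$ as $\varepsilon\downarrow0$. Thus
 \begin{equation}\label{eq:identity}
  p(\lambda)\big(1+\lambda\,\cC_\varepsilon\nu(\lambda)\big)\;=\;p(0)+\lambda\,\cC_\varepsilon(p\nu)(\lambda)+o(1)\qquad\textrm{as }\varepsilon\downarrow0\,.
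 \end{equation}
 The next two steps bound the factor $1+\lambda\,\cC_\varepsilon\nu(\lambda)$ from below.

 \emph{Step 2: choice of a scale.} By \eqref{eq:hyp}, $|\nu|(\{|z|\leqslant1\})\leqslant2^m$. Hence one of the disjoint annuli $\{L^{-2i}<|z|\leqslant L^{2-2i}\}$, $i=1,\dots,I$, has $|\nu|$-measure at most $2^m/I$. For this $i$ let $d:=L^{1-2i}$, so that $L^{-2I}\leqslant d\leqslant1/L$. Write $\nu=\nu_0+\nu_1+\nu_2$, where the three terms are the restrictions of $\nu$ to
 \[
  \{|z|\leqslant d/L\}\,,\qquad\{d/L<|z|\leqslant Ld\}\,,\qquad\{|z|>Ld\}\,.
 \]
 Then $\|\nu_0\|\leqslant\theta(1+L^{-2})^m\leqslant(1+\theta)/2$ and $\|\nu_1\|\leqslant2^m/I$.

 Let $d\leqslant|\lambda|\leqslant2d$. For $|z|\leqslant d/L$,
 \[
  \Big|\frac{\lambda}{z-\lambda}+1\Big|\;=\;\frac{|z|}{|z-\lambda|}\;\leqslant\;\frac2L\,.
 \]
 For $|z|>Ld$ one has $|\lambda/z|\leqslant\frac12$ and $(1+|z|)\,|\lambda/z|\leqslant4/L$, whence
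 \[
  \Big|\frac{\lambda}{z-\lambda}-\sum_{l=1}^{m-1}\frac{\lambda^l}{z^l}\Big|\;\leqslant\;2\,\Big|\frac\lambda z\Big|^m\;\leqslant\;\frac8L\,(1+|z|)^{-m}\,.
 \]
 Introduce the polynomial
 \[
  Q(\lambda)\;:=\;1-\nu_0(\mathbb{C})+\sum_{l=1}^{m-1}\lambda^l\int z^{-l}\,\ud\nu_2(z)\,,
 \]
 which satisfies $|Q(0)|\geqslant(1-\theta)/2$. For $\varepsilon<d/2$ the truncation in $\cC_\varepsilon\nu(\lambda)$ affects only $\nu_1$. Integrating the last two estimates we obtain
 \begin{equation}\label{eq:approx}
  \big|\,1+\lambda\,\cC_\varepsilon\nu(\lambda)-Q(\lambda)-\lambda\,\cC_\varepsilon\nu_1(\lambda)\,\big|\;\leqslant\;\frac{10}{L}\;\leqslant\;\frac a4\,.
 \end{equation}

 \emph{Step 3: choice of an annulus.} Divide $[d,2d]$ into $m$ intervals of equal length. As $Q$ has at most $m-1$ zeros, the interior of one of these intervals contains the modulus of no zero. Let $\Omega$ be the closed annulus of those $\lambda$ whose modulus lies in the middle third of that interval. Its width is $d/(3m)$. If $\lambda\in\Omega$ and $Q(\zeta)=0$, then $|\zeta-\lambda|\geqslant d/(3m)$, and therefore
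 \[
  \Big|1-\frac\lambda\zeta\Big|\;\geqslant\;\frac{|\zeta-\lambda|}{|\zeta-\lambda|+2d}\;\geqslant\;\frac1{1+6m}\,.
 \]
 Factorising $Q$, we find $|Q|\geqslant a$ on $\Omega$.

 \emph{Step 4: the bound outside an exceptional set.} Fix any $t>12\,m\,C_\star\|p\nu\|$, and let
 \[
  Z\;:=\;\Big\{\cC_*\nu_1>\frac{a}{8d}\Big\}\,\cup\,\Big\{\cC_*(p\nu)>\frac td\Big\}\,\cup\,\{\textrm{atoms of }\nu\}\,.
 \]
 For $\lambda\in\Omega\setminus Z$ and $\varepsilon<d/2$, Step 3 and \eqref{eq:approx} give $|1+\lambda\,\cC_\varepsilon\nu(\lambda)|\geqslant a/2$. By \eqref{eq:identity},
 \begin{equation}\label{eq:offZ}
  |p(\lambda)|\;\leqslant\;M\;:=\;\frac2a\,\big(|p(0)|+2t\big)\qquad\forall\lambda\in\Omega\setminus Z\,.
 \end{equation}
 On the other hand, by Corollary \ref{cor:continuum} and \eqref{eq:choices}, every compact connected subset of $Z$ has diameter at most
 \begin{equation}\label{eq:diam}
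  C_\star\Big(\frac{8d}{a}\,\frac{2^m}{I}+\frac{d\,\|p\nu\|}{t}\Big)\;\leqslant\;\frac d{6m}+\frac d{12m}\;<\;\frac d{3m}\,.
 \end{equation}

 \emph{Step 5: the maximum principle.} Suppose that $|p(z_0)|>M$ for some $|z_0|\leqslant d$. The connected component of the open set $\{|p|>M\}$ containing $z_0$ is unbounded, by the maximum principle. Hence it contains a path that stays in $\Omega$ and joins the two boundary circles of $\Omega$. This path lies in $Z$ by \eqref{eq:offZ}, and its diameter is at least $d/(3m)$, which contradicts \eqref{eq:diam}.

 Thus $|p|\leqslant M$ on $\{|z|\leqslant d\}$. Letting $t\downarrow12\,m\,C_\star\|p\nu\|$ gives \eqref{eq:polybound} with $c=L^{-2I}$.
\end{proof}

\begin{corollary}\label{cor:poly}
 Let $m,\theta,c,C$ be as in Theorem \ref{thm:poly}. Let $A$ be of class $\cN_\kappa$, let $g\in\cH$, and let $N\in\mathbb{N}$ and $R>0$ satisfy $\rho_{N-1}>0$ and
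 \begin{equation}\label{eq:threshold}
  \big\|(1+|B|/R)^{-m}Sg\big\|\;\leqslant\;\theta\,\rho_{N-1}\,.
 \end{equation}
 Then
 \begin{equation}\label{eq:opbound}
  \max_{|z|\leqslant cR}|p(z)|\;\leqslant\;C\Big(|p(0)|+\kappa\,\frac{\|p(A)g\|}{\rho_{N-1}}\Big)\qquad\forall p\in\bP_N\,.
 \end{equation}
 In particular, $|p_N(z)|\leqslant2C\kappa$ for $|z|\leqslant cR$, and
 \begin{equation}\label{eq:inverse}
  \|u\|\;\leqslant\;\frac{(2^mC+1)\,\kappa}{cR}\,\|Au\|\qquad\forall u\in\cK_N(A,g)\,.
 \end{equation}
\end{corollary}

\begin{proof}
 Theorem \ref{thm:poly}, applied to the measure of Lemma \ref{lem:measure} with $n=N-1$, gives \eqref{eq:opbound}. The bound on $p_N$ follows from $\rho_N\leqslant\rho_{N-1}$.

 Let now $u=q(A)g$ with $q\in\bP_{N-1}$. From \eqref{eq:opbound} for $p(z)=zq(z)$ and the maximum principle,
 \[
  \max_{|z|\leqslant cR}|q(z)|\;\leqslant\;\frac{C\kappa\,\|Au\|}{cR\,\rho_{N-1}}\,.
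 \]
 Also, $\|E_{cR}Sg\|\leqslant2^m\rho_{N-1}$ by \eqref{eq:threshold}. Hence $E_{cR}Su=q(B)E_{cR}Sg$ has norm at most $2^mC\kappa\|Au\|/(cR)$, and \eqref{eq:split} yields \eqref{eq:inverse}.
\end{proof}

\section{GMRES and Krylov solutions}\label{sec:main}

\subsection{Uniform stability}~

The first consequence holds whether or not the problem is Krylov-solvable.

\begin{theorem}\label{thm:stability}
 There is an absolute constant $C_0$ such that, for every $A$ of class $\cN_\kappa$, all $f,g\in\cH$ with $Af=g$, and every $N\in\mathbb{N}$:
 \begin{itemize}
  \item[(i)] $\|f-f_N\|\leqslant C_0\,\kappa^2\,\|f\|$;
  \item[(ii)] $\rho_{N-1}\|u\|\leqslant C_0\,\kappa^2\,\|f\|\,\|Au\|$ for all $u\in\cK_N(A,g)$.
 \end{itemize}
\end{theorem}

\begin{proof}
 If $\rho_{N-1}=0$, then (ii) is trivial and $f_N=f_{N-1}$. As (i) is obvious for $f_0=0$, we may assume $\rho_{N-1}>0$. Take $m=1$, $\theta=\frac12$, and
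 \[
  R\;:=\;\frac{\rho_{N-1}}{2\kappa\|f\|}\,.
 \]
 Since $Sg=BSf$, the left-hand side of \eqref{eq:threshold} is at most $R\|Sf\|\leqslant\frac12\rho_{N-1}$. So Corollary \ref{cor:poly} applies with absolute constants $c$ and $C$, and \eqref{eq:inverse} gives (ii). Applying \eqref{eq:split} to $f-f_N=p_N(A)f$, we get
 \[
  \|f-f_N\|\;\leqslant\;2C\kappa\,\|Sf\|+\frac{\kappa\,\rho_N}{cR}\;\leqslant\;\Big(2C+\frac2c\Big)\kappa^2\,\|f\|\,.\qedhere
 \]
\end{proof}

\begin{example}
 The power $\kappa^2$ is sharp in both parts, already on $\mathbb{C}^3$ with $N=1$. Let $B$ be the cyclic permutation $e_1\mapsto e_2\mapsto e_3\mapsto e_1$, and for $t\geqslant1$ let
 \[
  A\,=\,XBX^{-1}\,,\qquad X\,=\,\begin{pmatrix}1&0&0\\0&t&1\\0&0&1\end{pmatrix}.
 \]
 Since $\|X\|\leqslant\sqrt3\,t$ and $\|X^{-1}\|\leqslant\sqrt3$, the matrix $A$ is of class $\cN_\kappa$ with $\kappa=3t$. For $f=e_1$ one has $g=te_2$, $Ag=e_2+e_3$, and $f_1=\frac12t^2e_2$. Thus $\|f-f_1\|\geqslant\kappa^2/18$. With $u=g$ one has $\rho_0\|u\|=\kappa^2/9$, whereas $\|f\|\|Au\|=\sqrt2$.
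\end{example}

\begin{remark}
 For $g\neq0$, part (ii) says that the smallest singular value of the $(N+1)\times N$ Hessenberg matrix of the Arnoldi process is at least $\rho_{N-1}/(C_0\kappa^2\|f\|)$. It also carries the stability over to other Krylov methods. If $u\in\cK_N(A,g)$ and $\|g-Au\|\leqslant\Lambda\rho_{N-1}$, then $\|A(u-f_N)\|\leqslant\Lambda\rho_{N-1}$ by orthogonality, and hence $\|u-f_N\|\leqslant C_0\kappa^2\Lambda\|f\|$.
\end{remark}

\subsection{From the residual to the error}~

To obtain convergence we must use that a given solution has little spectral mass near the origin. We measure this by
\begin{equation}\label{eq:bias}
 b_j(R)\;:=\;\big\|(1+|B|/R)^{-j}Sf\big\|\,,\qquad j\in\mathbb{N}\,,\ R>0\,.
\end{equation}
The function $b_j$ is continuous, bounded, and non-decreasing. By \eqref{eq:noatom}, it tends to zero as $R\downarrow0$ if $f\in\overline{\ran A}$.

In view of Section \ref{sec:rates} we allow for a perturbed datum $g^\delta\in\cH$, not necessarily in $\ran A$. Its GMRES iterates and residual norms are denoted by $f_N^\delta$ and $\rho_N^\delta$.

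\begin{proposition}\label{prop:error}
 Let $A$ be of class $\cN_\kappa$, let $j\in\mathbb{N}$, and let $\tau>\kappa$. Let $Af=g$ and $\|g^\delta-g\|\leqslant\delta$, where $\delta\geqslant0$. If $N=0$ or $\rho^\delta_{N-1}>\tau\delta$, then
 \begin{equation}\label{eq:error}
  \|f-f_N^\delta\|\;\leqslant\;C_1\inf_{R>0}\Big(b_j(R)+\frac{\rho_N^\delta+\delta}{R}\Big)\,,
 \end{equation}
 where $C_1$ depends only on $j,\kappa,\tau$. If moreover $Sf=|B|^sw$ with $0<s\leqslant j$, then
 \begin{equation}\label{eq:holder}
  \|f-f_N^\delta\|\;\leqslant\;2\,C_1\,\|w\|^{\frac1{s+1}}\,(\rho_N^\delta+\delta)^{\frac s{s+1}}\,.
 \end{equation}
 For $\delta=0$ these estimates hold for every $N$.
\end{proposition}

\begin{proof}
 Here $\lesssim$ denotes an inequality up to a factor depending only on $j,\kappa,\tau$. Set $\eta:=\frac12(1-\kappa/\tau)$, $\theta:=\eta+\kappa/\tau<1$, and $m:=j+1$. Take any $t>0$ with
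 \[
  \max\{\rho_N^\delta,\tau\delta\}\;\leqslant\;t\;\leqslant\;\rho_{N-1}^\delta\,,
 \]
 the upper restriction being omitted if $N=0$. We claim that
 \begin{equation}\label{eq:claim}
  \|f-f_N^\delta\|\;\lesssim\;b_j(R)+t/R\qquad\forall R>0\,.
 \end{equation}

 Suppose first that $R\,b_j(R)\leqslant\eta t$. Then
 \[
  \big\|(1+|B|/R)^{-m}Sg^\delta\big\|\;\leqslant\;R\,b_j(R)+\kappa\delta\;\leqslant\;\theta t\,.
 \]
 Let $p_N$ and $q_N$ be the polynomials associated with $f_N^\delta$. Corollary \ref{cor:poly}, applied to $g^\delta$, gives $|p_N|\lesssim1$ on $\{|z|\leqslant cR\}$; for $N=0$ this is trivial. By the maximum principle, $|q_N|\lesssim1/R$ on the same disc. The vector
 \[
  v\;:=\;f-f_N^\delta\;=\;p_N(A)f-q_N(A)(g^\delta-g)
 \]
 therefore satisfies $\|E_{cR}Sv\|\lesssim\|E_{cR}Sf\|+\delta/R\lesssim b_j(R)+t/R$. In addition, $\|Av\|\leqslant\rho_N^\delta+\delta\leqslant2t$. Now \eqref{eq:claim} follows from \eqref{eq:split}.

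 If instead $R\,b_j(R)>\eta t$, choose $R'\in(0,R)$ with $R'b_j(R')=\eta t$. The first case gives
 \[
  \|v\|\;\lesssim\;b_j(R')+t/R'\;=\;(1+\eta^{-1})\,b_j(R')\;\lesssim\;b_j(R)\,,
 \]
 which completes the proof of \eqref{eq:claim}. Taking the infimum over $t$ we obtain \eqref{eq:error}.

 If $Sf=|B|^sw$ with $s\leqslant j$, then $b_j(R)\leqslant R^s\|w\|$, and balancing the two terms in \eqref{eq:error} gives \eqref{eq:holder}. The last assertion holds because, for exact data, the iterates no longer change once the residual is zero.
\end{proof}

\subsection{Krylov solvability and convergence}~

We come to the main theorem.

\begin{theorem}\label{thm:main}
 Let $A$ be of class $\cN_\kappa$ for some $\kappa$, and let $g\in\ran A$. Then the GMRES iterates converge in norm. Their limit $f_\infty$ is the unique minimiser of $\|g-Au\|$ over $u\in\overline{\cK(A,g)}$. Moreover, the following are equivalent:
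 \begin{itemize}
  \item[(i)] the problem $Af=g$ is Krylov-solvable;
  \item[(ii)] the residuals tend to zero;
  \item[(iii)] the iterates converge in norm to a solution.
 \end{itemize}
 If these hold, $f_\infty$ is the only Krylov solution, and for normal $A$ it is the solution of minimal norm. If they fail, $A$ is bounded below on $\overline{\cK(A,g)}$.
\end{theorem}

\begin{proof}
 We have already noted that (iii) $\Rightarrow$ (i) $\Rightarrow$ (ii).

 Assume (ii). By Theorem \ref{thm:stability}(i) the iterates are bounded, so a subsequence converges weakly to some $f\in\overline{\cK(A,g)}$. As $Af_N\to g$, we have $Af=g$. Apply Proposition \ref{prop:error} to this $f$, with $\delta=0$, $j=1$, and $\tau=2\kappa$. It gives
 \[
  \limsup_{N\to\infty}\|f-f_N\|\;\leqslant\;C_1\,b_1(R)\qquad\forall R>0\,.
 \]
 Since $f\in\overline{\ran A}$, the right-hand side tends to zero as $R\downarrow0$. This proves (iii). For normal $A$ one has $\overline{\ran A}=(\ker A)^\perp$, so $f$ has minimal norm.

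 If (ii) fails, let $f$ be any solution. Theorem \ref{thm:stability}(ii) gives
 \[
  \rho_\infty\|u\|\;\leqslant\;C_0\,\kappa^2\,\|f\|\,\|Au\|
 \]
 on $\cK(A,g)$, and hence on its closure. Since $\rho_\infty>0$ and $(Af_N)_N$ converges, $(f_N)_N$ converges too.

 In both cases $\|g-Af_\infty\|=\rho_\infty$, which is the infimum of $\|g-Au\|$ over $\overline{\cK(A,g)}$. By strict convexity all minimisers have the same image under $A$. They coincide, because $A$ is injective on $\overline{\ran A}$.
\end{proof}

\subsection{Special classes of problems solved by GMRES}~

Both alternatives of Theorem \ref{thm:main} occur for normal operators. For the shift $e_n\mapsto e_{n+1}$ on $\ell^2(\mathbb{Z})$ and $g=e_0$, every iterate is zero. Such a failure requires the spectrum to surround the origin. To make this precise, recall that the \emph{polynomial hull}
\[
 \widehat\sigma(A)\;:=\;\Big\{\lambda\in\mathbb{C}\;\Big|\;|p(\lambda)|\leqslant\max_{\sigma(A)}|p|\ \textrm{ for all polynomials }p\Big\}
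\]
is the union of $\sigma(A)$ with the bounded components of its complement.

\begin{proposition}\label{prop:hull}
 Let $A$ be of class $\cN_\kappa$, and assume that $0$ is not an interior point of $\widehat\sigma(A)$. Then $\rho_\infty\leqslant\|E_0Sg\|$ for every $g\in\cH$. In particular, for every $g\in\ran A$ the GMRES iterates converge in norm to a solution.
\end{proposition}

\begin{proof}
 Suppose $\rho_\infty>\|E_0Sg\|$. As $R\downarrow0$, the vector $(1+|B|/R)^{-1}Sg$ tends to $E_0Sg$. So \eqref{eq:threshold} holds with $m=1$ and with some $\theta<1$ and $R>0$ that do not depend on $N$. By \eqref{eq:min}, $|p(0)|\leqslant\|p(A)g\|/\rho_\infty$ for every polynomial $p$. Hence \eqref{eq:opbound} gives $|p(\lambda)|\leqslant C'\|p(A)\|$ for $|\lambda|\leqslant cR$, with $C'$ independent of $p$. Replace $p$ by $p^k$, take $k$-th roots, and let $k\to\infty$. The spectral radius formula shows that $\{|\lambda|\leqslant cR\}\subset\widehat\sigma(A)$, contrary to the assumption. The last statement follows from \eqref{eq:noatom} and Theorem \ref{thm:main}.
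\end{proof}

\begin{remark}
 Proposition \ref{prop:hull} applies to self-adjoint operators, definite or not, to compact operators of class $\cN_\kappa$, and to operators of class $\cN_\kappa$ whose spectrum misses an open half-line starting at the origin. Krylov solvability was known in the self-adjoint case \cite{CMN} and in the compact normal case \cite{Caruso-normal}. There is no conflict with the compact weighted shift of \cite[Example 3.1(v)]{CMN}: although it is described there as normal, it is not, since its weights are not of constant modulus.
\end{remark}

\section{Rates of convergence and perturbed data}\label{sec:rates}

\subsection{Optimality among Krylov methods}~

Let $A$ be normal and $s>0$. We consider the source set and the associated extremal problem
\[
 \mathcal{M}_s\;:=\;\big\{|A|^sw\;\big|\;\|w\|\leqslant1\big\}\,,\qquad
 \epsilon_N\;:=\;\min_{\substack{p\in\bP_N\\p(0)=1}}\ \max_{z\in\sigma(A)}|z|^s|p(z)|\,.
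\]
The identity below shows that no choice of approximants from $\cK_N(A,Af)$ has worst-case error smaller than $\epsilon_N$, even if it is made with knowledge of $f$. It is a weighted form of a known property of normal matrices \cite{GreenbaumGurvits,Joubert}. The new part is the inequality.

\begin{theorem}\label{thm:rates}
 Let $A$ be normal, $s>0$, and $k:=\lceil1+1/s\rceil$. For every $N\in\mathbb{N}$,
 \[
  \sup_{f\in\mathcal{M}_s}\mathrm{dist}\big(f,\cK_N(A,Af)\big)\;=\;\epsilon_N\,,\qquad
  \sup_{f\in\mathcal{M}_s}\|f-f_{kN}\|\;\leqslant\;C_s\,\epsilon_N\,,
 \]
 where $f_{kN}$ is the GMRES iterate for $g=Af$, and $C_s$ depends only on $s$.
\end{theorem}

\begin{proof}
 The distance in question is the minimum of $\|p(A)f\|$ over $p\in\bP_N$ with $p(0)=1$, so it is at most $\epsilon_N$. If $\sigma(A)\setminus\{0\}$ has at most $N$ points, then $\epsilon_N=0$ and $\rho_N=0$, and $f_{kN}=f$ by \eqref{eq:holder}. We exclude this case.

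 Then $p\mapsto|z|^sp$ is injective from $\bP_N$ into $C(\sigma(A))$, and the functional $|z|^sp\mapsto p(0)$ has norm $1/\epsilon_N<\infty$. By the Hahn-Banach and Riesz theorems there is a measure $\omega$ on $\sigma(A)$ with
 \begin{equation}\label{eq:dual}
  \|\omega\|\;=\;\frac1{\epsilon_N}\,,\qquad\int|z|^sp\,\ud\omega\;=\;p(0)\quad\forall p\in\bP_N\,.
 \end{equation}

 For a probability measure $\mu$ on $\sigma(A)$, let $J(\mu)$ be the minimum of $\int|z|^{2s}|p|^2\ud\mu$ over $p\in\bP_N$ with $p(0)=1$. By \eqref{eq:dual} and the Cauchy-Schwarz inequality, $J(\epsilon_N|\omega|)\geqslant\epsilon_N^2$. Let $\mu_0$ be the uniform distribution on $N+1$ non-zero points of $\sigma(A)$, and let $\mu_\alpha:=(1-\alpha)\epsilon_N|\omega|+\alpha\mu_0$ with $0<\alpha<1$. Then $J(\mu_\alpha)\geqslant(1-\alpha)\epsilon_N^2$. Moreover, $J$ is weak-$*$ continuous at $\mu_\alpha$, because there the quadratic form is positive definite on $\bP_N$.

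 The spectral measures $\mu_w:=\langle w,E(\cdot)w\rangle$ of unit vectors are weak-$*$ dense among the probability measures on $\sigma(A)$. Indeed, a finite convex combination $\sum_ia_i\delta_{z_i}$ is approximated by taking $w=\sum_i\sqrt{a_i}\,w_i$, with unit vectors $w_i$ in the spectral subspaces of small disjoint discs around the $z_i$. Since $J(\mu_w)$ is the squared distance for $f=|A|^sw$, letting $\alpha\downarrow0$ proves the identity.

 For the inequality, let $p_*$ be a polynomial that attains $\epsilon_N$. We first show that it is bounded on $\sigma(A)$ in terms of $s$ alone. By \eqref{eq:dual}, the measure $\nu:=|z|^s\omega$ satisfies \eqref{eq:hyp} with $n=N$, $m=\lceil s\rceil$, $\theta=\frac12$, and $R^s=\epsilon_N/2$. Also, $\int|p_*|\,\ud|\nu|\leqslant1$. Theorem \ref{thm:poly} gives $|p_*|\leqslant2C$ on $\{|z|\leqslant cR\}$. On the rest of the spectrum, $|p_*|\leqslant\epsilon_N/(cR)^s=2c^{-s}$. Thus $|p_*|\leqslant C':=\max\{2C,2c^{-s}\}$ on $\sigma(A)$.

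 As $0\leqslant k-1-1/s<1$, it follows that on $\sigma(A)$
 \[
  |z|^{s+1}|p_*|^k\;=\;\big(|z|^s|p_*|\big)^{1+1/s}\,|p_*|^{k-1-1/s}\;\leqslant\;C'\epsilon_N^{1+1/s}\,.
 \]
 Using $p_*^k$ in \eqref{eq:min}, we get $\rho_{kN}\leqslant C'\epsilon_N^{1+1/s}$ for every $f\in\mathcal{M}_s$. The conclusion follows from \eqref{eq:holder} with $\delta=0$, $j=\lceil s\rceil$, and $\tau=2$.
\end{proof}

\begin{example}~
\begin{itemize}
 \item[(i)] For $\sigma(A)\subset[0,1]$ it is classical that $\epsilon_N=O(N^{-2s})$, and one recovers the rate of \cite{NP}. For $\sigma(A)\subset\{|z-1|\leqslant1\}$, the polynomial $(1-(1-z)^n)/(nz)$ equals $1$ at the origin and is bounded on the spectrum by $\min\{1,2/(n|z|)\}$. Its $\lceil s\rceil$-th power shows that the GMRES error on $\mathcal{M}_s$ is $O(N^{-s})$.
 \item[(ii)] Theorem \ref{thm:rates} would be false with $k=1$. Let $A=\mathrm{diag}(\alpha,1,1+\alpha^{s+3/2})$ with $\alpha\downarrow0$, and let $w=(1,1,1)/\sqrt3$. The polynomial $(1-z/\alpha)(1-z)$ gives $\epsilon_2=O(\alpha^{s+1/2})$. Let $\ell_i$ be the values at $0$ of the Lagrange polynomials of the three eigenvalues. Solving \eqref{eq:min} yields
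 \[
  p_2(\alpha)\;=\;\ell_1g_1^{-2}\Big/\sum_{i=1}^3\ell_i^2g_i^{-2}\,.
 \]
 Here $\ell_1\to1$ and $g_1=\alpha^{s+1}/\sqrt3$, while $\ell_i/g_i=O(\alpha^{-s-1/2})$ for $i=2,3$. So $p_2(\alpha)\to1$, and $\|f-f_2\|\geqslant\alpha^s/2$ for small $\alpha$.
\end{itemize}
\end{example}

\subsection{The discrepancy principle}~

Let $\delta>0$ and $\|g^\delta-g\|\leqslant\delta$. The discrepancy principle with parameter $\tau$ stops the iteration at
\[
 N_\delta\;:=\;\inf\{N\geqslant0\;|\;\rho_N^\delta\leqslant\tau\delta\}\,.
\]
If the spectrum surrounds the origin, the residual may stay above this level. In that case $N_\delta=\infty$, and we take as output the limit $f_\infty^\delta$ of the iterates.

\begin{theorem}\label{thm:discrepancy}
 Let $A$ be of class $\cN_\kappa$, let $g\in\ran A$, and let $\tau>\kappa$ (for normal $A$, any $\tau>1$).
 \begin{itemize}
  \item[(i)] If $N_\delta=\infty$, then $f^\delta_\infty:=\lim_Nf_N^\delta$ exists in norm. If $0$ is not an interior point of $\widehat\sigma(A)$, then $N_\delta<\infty$.
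  \item[(ii)] The problem $Af=g$ is Krylov-solvable if and only if it has a solution $f$ such that
  \[
   \lim_{\delta\downarrow0}\ \sup_{\|g^\delta-g\|\leqslant\delta}\|f-f^\delta_{N_\delta}\|\;=\;0\,.
  \]
  \item[(iii)] Let $f$ be a solution with $Sf=|B|^sw$ for some $s>0$ (for normal $A$, $f=|A|^sw$). If $N_\delta<\infty$, then
  \[
   \|f-f^\delta_{N_\delta}\|\;\leqslant\;C_2\,\|w\|^{\frac1{s+1}}\,\delta^{\frac s{s+1}}\,,
  \]
  where $C_2$ depends only on $s,\kappa,\tau$.
 \end{itemize}
\end{theorem}

\begin{proof}
 (i) Let $f$ be any solution, and fix $\theta\in(\kappa/\tau,1)$. For $R>0$ small enough,
 \[
  \big\|(1+|B|/R)^{-1}Sg^\delta\big\|\;\leqslant\;\kappa R\|f\|+\kappa\delta\;\leqslant\;\theta\tau\delta\,.
 \]
 If $N_\delta=\infty$, then \eqref{eq:threshold} holds for $g^\delta$ and every $N$. By \eqref{eq:inverse}, $A$ is bounded below on $\cK(A,g^\delta)$, so the convergence of $(Af_N^\delta)_N$ implies that of $(f_N^\delta)_N$. If $0$ is not interior to $\widehat\sigma(A)$, then Proposition \ref{prop:hull} and \eqref{eq:noatom} give $\rho^\delta_\infty\leqslant\|E_0S(g^\delta-g)\|\leqslant\kappa\delta<\tau\delta$.

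 (ii) For the `if' part take $g^\delta=g$, so that all outputs lie in $\overline{\cK(A,g)}$. Conversely, let $f$ be the Krylov solution. Estimate \eqref{eq:error} holds at $N=N_\delta$, by passing to the limit if $N_\delta=\infty$. Let $p_M$ be the $M$-th residual polynomial for the exact datum. Then $\rho_\infty^\delta\leqslant\|p_M(A)g^\delta\|$, so that in all cases
 \[
  \rho^\delta_{N_\delta}\;\leqslant\;\max\big\{\tau\delta,\ \rho_M+\|p_M(A)\|\,\delta\big\}\qquad\forall M\in\mathbb{N}\,.
 \]
 Since $\rho_M\to0$, we have $\rho^\delta_{N_\delta}\to0$ as $\delta\downarrow0$, uniformly in $g^\delta$. The claim follows from \eqref{eq:error} with $j=1$, because $b_1(R)\to0$ as $R\downarrow0$.

 (iii) Apply \eqref{eq:holder} with $j=\lceil s\rceil$, and use $\rho^\delta_{N_\delta}\leqslant\tau\delta$.
\end{proof}

For normal $A$ with non-closed range, no reconstruction method has a worst-case error on $\mathcal{M}_s$ of better order than $\delta^{s/(s+1)}$ \cite[Sect.~3.2]{EHN}.

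\appendix

\section{Some facts on analytic capacity}\label{app:capacity}

We collect here the results used in Step 4 of the proof of Theorem \ref{thm:poly}.

The analytic capacity of a compact set $F\subset\mathbb{C}$ is $\gamma(F):=\sup|\lim_{z\to\infty}z\,h(z)|$, where $h$ ranges over the holomorphic functions on $\mathbb{C}\setminus F$ with $|h|\leqslant1$ and $h(\infty)=0$. For an arbitrary set, $\gamma$ is the supremum over its compact subsets. It is a classical consequence of Koebe's theorem \cite[Chapter 1]{Tolsa-book} that
\begin{equation}\label{eq:koebe}
 \mathrm{diam}\,F\;\leqslant\;4\,\gamma(F)\qquad\textrm{if $F$ is compact and connected.}
\end{equation}

\begin{theorem}[Tolsa]\label{thm:tolsa}
 There is an absolute constant $C_{\mathrm T}$ such that:
 \begin{itemize}
  \item[(i)] $\gamma\big(\bigcup_iF_i\big)\leqslant C_{\mathrm T}\sum_i\gamma(F_i)$ for every countable family of Borel sets $F_i\subset\mathbb{C}$;
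  \item[(ii)] $\gamma(\{\cC_*\nu>t\})\leqslant C_{\mathrm T}\|\nu\|/t$ for every measure $\nu$ and every $t>0$.
 \end{itemize}
\end{theorem}

Both statements hold for the capacity $\gamma_+$, defined through Cauchy transforms of positive measures \cite{Tolsa-Indiana}, and $\gamma$ is comparable with $\gamma_+$ by the main theorem of \cite{Tolsa-Acta}. See also \cite[Chapters 4 and 6]{Tolsa-book}.

\begin{corollary}\label{cor:continuum}
 There is an absolute constant $C_\star$ with the following property. Let $\mu_1,\mu_2$ be measures, let $t_1,t_2>0$, and let $D\subset\mathbb{C}$ be countable. Then every compact connected set $F\subset\{\cC_*\mu_1>t_1\}\cup\{\cC_*\mu_2>t_2\}\cup D$ satisfies
 \[
  \mathrm{diam}\,F\;\leqslant\;C_\star\Big(\frac{\|\mu_1\|}{t_1}+\frac{\|\mu_2\|}{t_2}\Big)\,.
 \]
\end{corollary}

\begin{proof}
 The three sets are Borel, since the supremum defining $\cC_*$ may be taken over rational $\varepsilon$. Countable sets have zero analytic capacity. The claim follows from \eqref{eq:koebe} and Theorem \ref{thm:tolsa}, with $C_\star=4\,C_{\mathrm T}^2$.
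\end{proof}

\end{document}
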